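# A short proof of the true online equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Hasselt, Mahmood and Sutton (2014) showed that a large class of forward views can be computed exactly by an online algorithm with a dutch eligibility trace. Their proof unrolls the forward view into a sum of matrix products, extracts a recursion from this sum, and rearranges the result into a weight update. We prove the same theorem, under the same assumptions, without any of these calculations. We let the forward view take one step past its horizon, so that the runs for two consecutive horizons have equal length. An induction with a one-line step shows that after each update the two runs differ by the trace times the difference in their targets. The last case of this identity is the online algorithm.

## 1 Eligibility traces

A multi-step learning algorithm can be described in two ways. A *forward view* moves each prediction toward a target built from later observations. A *backward view* handles each observation as it arrives, and uses an eligibility trace to pass its effect on to earlier predictions. Van Seijen and Sutton (2014) introduced true online TD(λ), for which the two views give identical weights at every step.

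Van Hasselt, Mahmood and Sutton (2014, Theorem 1) turned this equivalence into a general theorem and used it to derive true online GTD(λ). The theorem has since been applied to hybrid TD (White & White, 2016) and to gradient versions of Tree Backup and Retrace (Touati et al., 2018). Mahmood and Sutton (2015) extended it to more general forward views, and van Seijen et al. (2016) gave a similar derivation for TD(λ). Van Hasselt and Sutton (2015) arranged the weights in a triangle with one row per horizon, and derived the backward view as a step down followed by a step to the right.

Our proof keeps the central idea of this work: compare two consecutive horizons, and recognize the difference in weights as a multiple of the trace. The closest earlier statements are equation (5) of van Hasselt et al. (2014) and the downward step of van Hasselt and Sutton (2015, Section 4). We make two changes. First, we step to the right *before* stepping down, through a point just outside the triangle. Second, we express the difference after each update in terms of that update's own change in target. Together these give a single invariant, whose inductive step is the trace update and whose last case is the weight update.

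## 2 Problem setting

We are given initial weights $\boldsymbol\theta_0\in\mathbb R^n$ and, for each $k\ge0$, a feature vector $\boldsymbol\phi_k\in\mathbb R^n$, a step size $\eta_k\in\mathbb R$ and an additive term $\boldsymbol x_k\in\mathbb R^n$. For $0\le k\le t$, the scalar $Y_k^t$ is the target for step $k$ when the data extend to horizon $t$. Among these quantities, only the targets depend on the horizon.

At each horizon $t$, the forward view restarts from $\boldsymbol\theta_0^t\doteq\boldsymbol\theta_0$ and computes

$$
\boldsymbol\theta_{k+1}^t=\boldsymbol\theta_k^t+\eta_k\big(Y_k^t-\boldsymbol\phi_k^\top\boldsymbol\theta_k^t\big)\boldsymbol\phi_k+\boldsymbol x_k \tag{1}
$$

for $0\le k<t$. We call this sequence *run $t$*. Its output is $\boldsymbol\theta_t^t$ and its cost is $O(nt)$. The aim is to obtain the same outputs at a cost of $O(n)$ each.

## 3 General online equivalence in a single invariant

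The next theorem achieves this whenever the changes in neighboring targets are proportional.

**Theorem 1** (Equivalence of the two views; van Hasselt et al., 2014)**.** *Suppose there are scalars $c_k$, independent of $t$, such that*

$$
Y_k^{t+1}-Y_k^t=c_k\big(Y_{k+1}^{t+1}-Y_{k+1}^t\big),\qquad 0\le k<t. \tag{2}
$$

*Starting from $\boldsymbol\theta_0$ and $\boldsymbol e_0\doteq\eta_0\boldsymbol\phi_0$, define the backward view*

$$
\boldsymbol e_t=c_{t-1}\boldsymbol e_{t-1}+\eta_t\big(1-c_{t-1}\boldsymbol\phi_t^\top\boldsymbol e_{t-1}\big)\boldsymbol\phi_t,\qquad t>0, \tag{3}
$$

$$
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\eta_t\big(Y_t^t-\boldsymbol\phi_t^\top\boldsymbol\theta_t\big)\boldsymbol\phi_t+\boldsymbol x_t+\big(Y_t^{t+1}-Y_t^t\big)\boldsymbol e_t,\qquad t\ge0. \tag{4}
$$

*Then $\boldsymbol\theta_t=\boldsymbol\theta_t^t$ for all $t\ge0$.*

*Proof.* Fix $t$ and write $d_k\doteq Y_k^{t+1}-Y_k^t$. Extend run $t$ by one step, defining $\boldsymbol\theta_{t+1}^t$ by (1) with $k=t$. We show by induction on $k$ that

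$$
\boldsymbol\theta_{k+1}^{t+1}-\boldsymbol\theta_{k+1}^t=d_k\boldsymbol e_k,\qquad 0\le k\le t. \tag{5}
$$

Both runs start at $\boldsymbol\theta_0$, so for $k=0$ the difference is $d_0\eta_0\boldsymbol\phi_0=d_0\boldsymbol e_0$. For $0<k\le t$, the induction hypothesis and (2) give $\boldsymbol\theta_k^{t+1}-\boldsymbol\theta_k^t=d_{k-1}\boldsymbol e_{k-1}=d_kc_{k-1}\boldsymbol e_{k-1}$. Subtracting the updates (1) of the two runs and using (3), we get

$$
\boldsymbol\theta_{k+1}^{t+1}-\boldsymbol\theta_{k+1}^t
=d_kc_{k-1}\boldsymbol e_{k-1}+\eta_k\big(d_k-d_kc_{k-1}\boldsymbol\phi_k^\top\boldsymbol e_{k-1}\big)\boldsymbol\phi_k
=d_k\boldsymbol e_k .
$$

This proves (5). Its case $k=t$ reads

$$
\boldsymbol\theta_{t+1}^{t+1}=\underbrace{\boldsymbol\theta_t^t+\eta_t\big(Y_t^t-\boldsymbol\phi_t^\top\boldsymbol\theta_t^t\big)\boldsymbol\phi_t+\boldsymbol x_t}_{\boldsymbol\theta_{t+1}^t}+\,d_t\boldsymbol e_t ,
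$$

which is (4). The sequences $\boldsymbol\theta_t^t$ and $\boldsymbol\theta_t$ thus have the same initial value and the same recursion. □

The extra step needs no extra assumption, because its target $Y_t^t$ already appears in (2) and (4). The proof never divides, so any of $\eta_k$, $c_k$ and $d_k$ may be zero or negative. It holds for arbitrary realized values of the data, including targets that bootstrap on the outputs of earlier runs.

The argument also shows how to find the backward view without knowing it in advance. The trace update (3) is what remains when $d_k$ is factored out of the inductive step. Van Hasselt et al. observed that this update resembles learning toward a target of one. The reason is that the difference between the runs learns toward the target $d_k$, and the trace is the coefficient of $d_k$ in that difference. The weight update (4) takes one more step with the old targets, and then adds $d_t\boldsymbol e_t$ to replace all the old targets by the new ones.

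## 4 Backward views: true online TD(λ) and GTD(λ)

For completeness, we recover the applications given by van Hasselt et al. (2014), using their substitutions. Condition (2) holds whenever the targets satisfy

$$
Y_k^t=b_k+c_kY_{k+1}^t,\qquad 0\le k<t, \tag{6}
$$

with $b_k$ and $c_k$ independent of $t$, because $b_k$ cancels between horizons.

Let $R_t$, $\gamma_t$, $\lambda_t$, $\rho_t$ and $\alpha_t$ denote rewards, discounts, trace parameters, importance-sampling ratios and step sizes. Write $\boldsymbol\theta_t$ for the output of run $t$, set $\boldsymbol\theta_{-1}\doteq\boldsymbol\theta_0$, and let $\delta_t\doteq R_{t+1}+\gamma_{t+1}\boldsymbol\phi_{t+1}^\top\boldsymbol\theta_t-\boldsymbol\phi_t^\top\boldsymbol\theta_t$.

**Theorem 2** (Off-policy λ-returns; van Hasselt et al., 2014)**.** *Let $\eta_k=\alpha_k\rho_k$, and define the targets by $Y_t^t=\boldsymbol\phi_t^\top\boldsymbol\theta_{t-1}$ and (6), with*

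$$
c_k=\gamma_{k+1}\lambda_{k+1}\rho_{k+1},\qquad b_k=R_{k+1}+(\gamma_{k+1}-c_k)\boldsymbol\phi_{k+1}^\top\boldsymbol\theta_k .
$$

*Then, with $\boldsymbol e_t$ as in Theorem 1, the outputs of (1) satisfy*

$$
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\delta_t\boldsymbol e_t+(\boldsymbol e_t-\alpha_t\rho_t\boldsymbol\phi_t)\,\boldsymbol\phi_t^\top(\boldsymbol\theta_t-\boldsymbol\theta_{t-1})+\boldsymbol x_t .
$$

*Proof.* By (6), $Y_t^{t+1}=R_{t+1}+\gamma_{t+1}\boldsymbol\phi_{t+1}^\top\boldsymbol\theta_t$. Hence $Y_t^{t+1}-Y_t^t=\delta_t+\boldsymbol\phi_t^\top(\boldsymbol\theta_t-\boldsymbol\theta_{t-1})$. Substitute this and $Y_t^t$ into (4). □

Taking $\rho_t=1$ and $\boldsymbol x_t=\boldsymbol 0$ gives true online TD(λ). Taking $\boldsymbol x_t$ to be the gradient correction of GTD(λ) gives the main update of true online GTD(λ). The auxiliary weights of that algorithm are another instance of (1) and (6), with their own step sizes and with $b_k=\rho_k\delta_k$, $c_k=\rho_k\gamma_{k+1}\lambda_{k+1}$, $Y_t^t=0$ and $\boldsymbol x_k=\boldsymbol 0$.

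## 5 Discussion

The theorems and algorithms above are known, and our contribution is the proof of Theorem 1. The original proof introduces the matrices $\boldsymbol F_k=\boldsymbol I-\eta_k\boldsymbol\phi_k\boldsymbol\phi_k^\top$ and makes four calculations:

1. It separates the last update from $\boldsymbol\theta_{t+1}^{t+1}-\boldsymbol\theta_t^t$.
2. It unrolls $\boldsymbol\theta_t^{t+1}-\boldsymbol\theta_t^t$ into a sum of products of the $\boldsymbol F_k$, and iterates (2) inside each term.
3. It shows that the resulting sum obeys the trace recursion.
4. It substitutes back, converts $\boldsymbol e_{t-1}$ into $\boldsymbol e_t$, and cancels the leftover terms.

The derivation of van Hasselt and Sutton (2015, Sections 3–4) likewise unrolls, extracts a recursion and recombines, even in the case where all steps share one target.

In our proof, the extra step removes calculations 1 and 4, because the last update is no longer a special case. Stating the invariant with $d_k$ removes calculations 2 and 3, because each inductive step uses (2) once and no closed form is needed for the weights, the trace or the targets. What remains is one subtraction of two updates, with no matrices and no sums or products over time.
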